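# EXACT CONVERGENCE CONDITIONS FOR THE ADAPTIVE CONTROL OF A DISCRETE-TIME SINGLE-SERVER NETWORK WITH RANDOM ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies a stable single-server network with i.i.d. batch arrivals and random routing. A projected stochastic approximation tunes a non-idling policy so that the average of a cost of growth order $\delta>0$ reaches a target lying strictly between the costs of two extreme policies. Makowski and Shwartz proved a.s. convergence of the iterates for square-summable steps, assuming moments of order $2\delta+3$ and a strictly monotone mean cost.

Here the batch size is assumed to have a moment of order $\delta+1$, and monotonicity is replaced by the requirement that the set of roots contain no interval. For non-increasing, non-summable steps with some summable power, the iterates converge a.s. if the $(\delta+1)$-th powers of the batch sizes obey a weighted strong law. For costs of exact order $\delta$, they diverge a.s. otherwise. For steps $n^{-\beta}$, $0<\beta\le 1$, the condition is a moment of order $(\delta+1)/\beta$.

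The average cost needs less. It converges a.s. to the target, even when the iterates diverge, provided that the root is unique or the steps $a_n$ satisfy $na_n\to\infty$. The latter case extends to several simultaneous costs under a sign condition on the boundary of the parameter set.

**Keywords:** stochastic approximation, adaptive control, Klimov network, heavy tails.

## 1. INTRODUCTION

### 1.1 Stochastic approximations with state-dependent noise

In adaptive control, the iterates of a stochastic approximation determine the transitions of the process that drives them. Convergence is usually proved by the ODE method of Kushner and Clark [7], whose main task is to show that the noise averages out. Métivier and Priouret [12] do this through regularity of the solution to a Poisson equation. Later work has relaxed or simplified the requirements [3,5]. Borkar [2] needs only continuity of the transition kernel, together with a tightness hypothesis along the sample path. Recently, Li, Luo and Zhang [9] obtained sharp trajectory bounds for projected schemes on unbounded state spaces. Like [3], they assume a geometric drift condition, which fails for a queue whose arrivals have polynomial tails.

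Conditions that are both necessary and sufficient are known in terms of the noise sequence itself [8,18]. They become explicit for i.i.d. errors: G. Li [8] showed that a moment of order $1/\beta$ is the exact requirement for steps $n^{-\beta}$. Nguyen et al. [15] treat nonlinear schemes with martingale-difference noise. They prove convergence when the noise has a moment of order $s>1$ and $\sum a_n^s<\infty$, and show sharpness by examples. These results do not say what must be asked of the data of a controlled queue. There, one large batch creates a long run of large errors whose law depends on the iterates.

### 1.2 Steering a time-sharing system

Optimal policies for constrained scheduling problems often randomize between two priority rules, with a bias that is hard to compute [13]. Makowski and Shwartz [10] proposed to learn the bias on line in the discrete-time Klimov network. Their main result [10, Thm. 4.1] gives a.s. convergence for a cost of integer growth order $\delta$. It requires square-summable steps, a strictly monotone mean cost, and moments of order $2\delta+3$ for the arrivals and the initial state. Convergence of the average cost in $L^1$ follows [10, Thm. 4.2]. For two queues without routing and a linear cost, convergence in probability had been obtained under third moments [17].

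The present paper replaces these sufficient conditions with an exact criterion. The table gives the outcome for a linear cost with positive coefficients and a unique root. Here $b$ is the batch size and $\mathbb Eb^2<\infty$, without which the cost is infinite. The result of [10] requires $\mathbb Eb^5<\infty$ and square-summable steps.

| Conclusion | Steps (decreasing to 0, non-summable) | Exact further condition |
|---|---|---|
| Iterates converge a.s. | $a/n$ | none |
| Iterates converge a.s. | $an^{-\beta}$, $0<\beta<1$ | $\mathbb Eb^{2/\beta}<\infty$ |
| Iterates converge a.s. | all square-summable sequences | $\mathbb P[b>x]=O(x^{-4})$ |
| Iterates converge in probability, average cost converges a.s. | arbitrary | none |

### 1.3 Overview of the paper

Sections 2 and 3 contain the model and the results. Sections 4 and 5 establish the key fact: in the time scale of the algorithm, batch sizes, queue sizes and busy cycles have equivalent uniform integrability properties along almost every path. Section 6 proves an averaging lemma without the Poisson equation. The iterates are treated in Section 7 and the costs in Section 8.

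Several ingredients are borrowed. That busy cycles do not depend on the policy and dominate the queue size is the central observation of [10]. Cycle-by-cycle analysis of algorithms that update within cycles appears in Chong and Ramadge [4]. Lemma 4.1 uses the truncation method of Fuk and Nagaev [6], and block criteria for strong laws go back to Prokhorov (see [16]). The limit-path and Lyapunov arguments are standard in the ODE method [1,7]. Reading a time average off a bounded recursion, as in Section 8, is the idea behind virtual queues [14]. Vector costs can also be steered by different algorithms based on approachability [11].

## 2. THE MODEL

For $x\in\mathbb N^K$, write $|x|=\sum_kx_k$. The Euclidean norm is $\|\cdot\|$, and $I[\cdot]$ denotes an indicator. The letter $C$ denotes a finite constant that may change from line to line and, in pathwise arguments, may depend on the path.

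### 2.1 The network

The network is that of [10, Sec. 3]. The vector $X(n)\in\mathbb N^K$ lists the queue sizes at time $n$. In the slot $[n,n+1)$ the server attends one queue $k$. If that queue is non-empty, a service is completed with probability $\mu_k\in(0,1]$. The customer is then routed, or leaves, according to a substochastic matrix $P$ with $I-P$ invertible. A batch $A(n)\in\mathbb N^K$ joins at the end of the slot.

The batches are i.i.d. with mean vector $\lambda$. The initial state, arrivals, service outcomes and routing outcomes are independent. The traffic coefficient is
$$\rho=\lambda'(I-P)^{-1}\nu,\qquad \nu_k=1/\mu_k .$$
Set $b_n=|A(n-1)|$, and let $b$ be a generic copy. Then
$$|X(n)|=|X(n-1)|-\chi_n+b_n,\qquad \chi_n\in\{0,1\},\quad \chi_n\le |X(n-1)|. \tag{2.1}$$
A policy is *non-idling* if it attends a non-empty queue whenever there is one.

### 2.2 The stochastic approximation

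Let $U=[0,1]^p$, with nearest-point projection $\Pi$. Let $\{f^\eta,\ \eta\in U\}$ be non-idling stationary policies such that the probability $f^\eta(k;x)$ of attending queue $k$ in state $x$ is continuous in $\eta$. The setting of [10] is $p=1$ and $f^\eta=\eta\overline g+(1-\eta)\underline g$.

Given a cost $c:\mathbb N^K\to\mathbb R^p$, a target $V\in\mathbb R^p$ and a point $\eta(0)\in U$, define
$$\eta(n)=\Pi\big\{\eta(n-1)+a_n\big(V-c(X(n))\big)\big\},\qquad n=1,2,\ldots \tag{2.2}$$
The adaptive policy $\alpha$ uses $f^{\eta(n)}$ at time $n$. Probabilities refer to $\alpha$, except that $\mathbb E^\eta_0$ denotes expectation under $f^\eta$ from the empty state.

## 3. PROBLEM FORMULATION

### 3.1 The assumptions

Conditions **(A1)–(A3)** are in force throughout.

**(A1):** $\rho<1$, and for some real $\delta>0$, $\ \|c(x)\|\le C(1+|x|)^\delta$ and $\mathbb Eb^{\delta+1}<\infty$.

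**(A2):** The steps $a_n$ are positive and non-increasing, $a_n\to0$, and $\sum_na_n=\infty$.

Section 4 shows that the stationary mean $J(\eta)$ of $c$ under $f^\eta$ is finite and continuous in $\eta$. Set $Z=\{\eta\in U:J(\eta)=V\}$.

**(A3):** For $1\le i\le p$, $\ J_i(\eta)<V_i$ when $\eta_i=0$, and $J_i(\eta)>V_i$ when $\eta_i=1$.

For $p=1$ this is the condition $J(0)<V<J(1)$ of [10]. Some statements also use the following weakening of square summability.

**(A4):** $\sum_na_n^r<\infty$ for some integer $r\ge2$.

A scalar cost has *exact order* $\delta$ if, in addition to **(A1)**,
$$c(x)\ge c_0|x|^\delta-L,\qquad x\in\mathbb N^K, \tag{3.1}$$
for some $c_0>0$ and $L<\infty$. For such a cost the moment in **(A1)** is indispensable, since otherwise every non-idling policy has infinite average cost (Section 4.2).

Put $t_n=a_1+\dots+a_n$, with $t_0=0$, and divide time into the *blocks* $B_j=\{n:j<t_n\le j+1\}$. The criterion is the following.

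**(B):** $\displaystyle\lim_j\sum_{n\in B_j}a_nb_n^{\delta+1}=\mathbb Eb^{\delta+1}$ a.s.

The block sums are independent. By the Borel–Cantelli lemmas, **(B)** is therefore equivalent to
$$\sum_j\mathbb P\Big[\Big|\sum_{n\in B_j}a_nb_n^{\delta+1}-\mathbb Eb^{\delta+1}\Big|>\epsilon\Big]<\infty\qquad\text{for all }\epsilon>0 .$$
It involves only $\delta$, the steps and the law of the batch size.

### 3.2 The results

No moment of $X(0)$ is assumed unless stated.

**Theorem 3.1.** *Assume* **(A1)–(A4)** *with $p=1$.*

*(a) If* **(B)** *holds, then $\operatorname{dist}(\eta(n),Z)\to0$ a.s. If moreover $Z$ contains no interval of positive length, then $\eta(n)$ converges a.s. to a point of $Z$.*

*(b) If* **(B)** *fails and $c$ has exact order $\delta$, then a.s. $\eta(n)$ does not converge.*

The proviso on $Z$ excludes at most countably many targets $V$, since distinct level sets of $J$ are disjoint.

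**Corollary 3.2.** *Assume* **(A1)** *and* **(A3)** *with $p=1$. Let $c$ have exact order $\delta$, and let $Z$ contain no interval of positive length.*

*(a) For $a_n=an^{-\beta}$ with $a>0$ and $0<\beta\le1$, the iterates converge a.s. if and only if $\mathbb Eb^{(\delta+1)/\beta}<\infty$.*

*(b) The iterates converge a.s. for every square-summable sequence satisfying* **(A2)** *if and only if $\sup_{x>0}x^{2\delta+2}\,\mathbb P[b>x]<\infty$.*

*The "if" statements hold without (3.1), and the limit lies in $Z$.*

Part (b) contains Theorem 4.1 of [10]. The next result concerns the costs. Let $\pi_\eta$ be the stationary law under $f^\eta$.

**Theorem 3.3.** *Assume* **(A1)–(A3)** *with any $p\ge1$. Then*
$$\lim_N\frac1N\sum_{n=1}^Nc(X(n))=V\qquad\text{a.s.} \tag{3.2}$$
*in each of the following cases:*

*(i) $na_n\to\infty$;*

*(ii) some $\eta^*\in Z$ satisfies $\langle\eta-\eta^*,J(\eta)-V\rangle>0$ for all $\eta\ne\eta^*$ in $U$ (for $p=1$, this says that $Z=\{\eta^*\}$);*

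*(iii) $p=1$, and* **(A4)** *and* **(B)** *hold.*

*In case (ii), $\eta(n)\to\eta^*$ in probability, and a.s. if* **(A4)** *and* **(B)** *hold. Also in case (ii), every $d:\mathbb N^K\to\mathbb R$ with $|d(x)|\le C(1+|x|)^\delta$ satisfies*
$$\lim_N\frac1N\sum_{n=1}^Nd(X(n))=\sum_x\pi_{\eta^*}(x)d(x)\qquad\text{a.s.} \tag{3.3}$$
*If $\mathbb E|X(0)|^\delta<\infty$, then these averages also converge in $L^1$.*

Case (i) requires nothing of $J$ in the interior of $U$. In particular, the ODE $\dot\eta=V-J(\eta)$ is not assumed to have a stable equilibrium.

**Example.** Take two queues without routing, with $\mu_1=\mu_2=1$ and $c(x)=x_1+2x_2$. Let each batch be split equally between the queues, with $\mathbb Eb<1$ and $\mathbb Eb^2<\infty=\mathbb Eb^3$. Let $f^\eta$ give priority to queue 1 with probability $\eta$, and to queue 2 otherwise.

The total $|X(n)|$ is the same under all these policies. The size $X_2(n)$ is no larger under $f^0$ than under $f^1$, and it is strictly smaller after the first service of each busy period. Hence $J(0)<J(1)$. For any $V$ in between and $a_n=n^{-2/3}$, the iterates diverge a.s. while the average cost converges a.s. to $V$.

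Two limits of scope should be noted. Necessity is proved only under (3.1), and Theorem 3.1 does not cover steps with no summable power.

## 4. MOMENT ESTIMATES

### 4.1 Busy cycles

Give each customer, upon entry, an independent *itinerary* listing the outcomes of all its future service attempts. The server takes the first customer of the chosen queue and reveals the next entry of its itinerary. Decisions use only revealed entries, so this construction has the law described in Section 2.

The length of an itinerary is the absorption time of a finite Markov chain. It thus has an exponential moment, and its mean from queue $k$ is $((I-P)^{-1}\nu)_k$. Let $S_n$ be the total length of the itineraries in the batch $A(n-1)$. The pairs $(b_n,S_n)$ are i.i.d. and $\mathbb ES_n=\rho$. Under any non-idling policy the remaining work satisfies
$$W(n)=(W(n-1)-1)^++S_n .$$
Moreover $|X(n)|\le W(n)$, and $X(n)=0$ exactly when $W(n)=0$.

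Let $\tau_0<\tau_1<\cdots$ be the times at which $W$ vanishes. They are a.s. finite because $\rho<1$. The *cycles* are the integer intervals $(\tau_{k-1},\tau_k]$. Their input strings $(b_n,S_n)$ are i.i.d., with length distributed as
$$T=\min\{n\ge1:S_1+\dots+S_n=n-1\}.$$
This is a first passage time for a random walk with negative drift, so $\mathbb ET<\infty$.

Let $\Theta_n$ be the length of the cycle containing $n$, with $\Theta_n=0$ for $n\le\tau_0$. Since $W$ decreases by at most one per slot, every cycle $\mathcal C$ satisfies
$$1+|X(n)|\le\Theta_n=|\mathcal C|\quad(n\in\mathcal C),\qquad\sum_{n\in\mathcal C}b_n\le|\mathcal C| . \tag{4.1}$$
A cycle of length $m$ containing $n$ has at most $m$ possible starting times. Hence
$$\mathbb P[\Theta_n=m]\le m\,\mathbb P[T=m],\qquad m\ge1. \tag{4.2}$$

### 4.2 The bounds

The first lemma shows that a long cycle is very unlikely unless it contains a batch of comparable size.

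**Lemma 4.1.** *For every $s\ge1$ there is $\kappa>0$ such that*
$$T_\kappa:=T\,I\big[\kappa\max_{n\le T}b_n<T\big]$$
*has a finite moment of order $s$. Moreover $\mathbb ET^{\delta+1}<\infty$.*

**Proof:** Put $\delta_0=\min(\delta,1)$. Given $A(0)$, the variable $S_1$ is a sum of $b_1$ independent itinerary lengths. By the Cauchy–Schwarz and Minkowski inequalities, there is $C_1>0$ such that for all small $\theta\ge0$,
$$\mathbb E\big[S_1^{1+\delta_0}e^{\theta S_1}\mid A(0)\big]\le C_1b_1^{1+\delta_0}e^{C_1\theta b_1}.$$
Take $\Lambda=(s+2)/(1-\rho)$, $\kappa=2C_1\Lambda/\delta_0$ and $\theta=\Lambda n^{-1}\log n$. Since $e^x\le1+x+x^{1+\delta_0}e^x$ for $x\ge0$,
$$\mathbb E\exp\big(\theta S_1I[b_1\le n/\kappa]\big)\le1+\theta\rho+C\theta^{1+\delta_0}n^{\delta_0/2}=1+\theta(\rho+o(1))$$
as $n\to\infty$. On the event $[T_\kappa=n]$, the sum $\sum_{i\le n}S_iI[b_i\le n/\kappa]$ equals $n-1$. Chernoff's bound gives
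$$\mathbb P[T_\kappa=n]\le e^{-\theta(n-1)+n\theta(\rho+o(1))}=n^{-s-2+o(1)},$$
which proves the first claim. For the second, take $s=\delta+1$ and apply Wald's identity to
$$T^{\delta+1}\le\kappa^{\delta+1}\sum_{n\le T}b_n^{\delta+1}+T_\kappa^{\delta+1}.\qquad\blacksquare$$

In the other direction, each batch forces a cost that no policy can avoid.

**Lemma 4.2.** *Let $\psi:\mathbb N\to[0,\infty)$ be non-decreasing and $\Psi(m)=\sum_{i=1}^m\psi(i)$. Every cycle $\mathcal C$ satisfies*
$$\sum_{n\in\mathcal C}\Psi(b_n)\le\sum_{n\in\mathcal C}\psi(|X(n)|).$$

**Proof:** The function $\Psi$ is superadditive, so (2.1) gives
$$\Psi(|X(n)|)\ge\Psi(|X(n-1)|)-\psi(|X(n-1)|)+\Psi(b_n).$$
Sum over $\mathcal C=(\tau_{k-1},\tau_k]$ and use $X(\tau_{k-1})=X(\tau_k)=0$. ■

This lemma uses no moment assumption. With $\psi(i)=i^\delta$, the strong law shows that the time average of $|X(n)|^\delta$ tends to infinity when $\mathbb Eb^{\delta+1}=\infty$, as asserted after (3.1).

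For $M\ge0$, set $\varepsilon_M=\mathbb E[T^{\delta+1}I[T>M]]$, so that $\varepsilon_M\to0$, and define
$$u^M_n=\Theta_n^\delta I[\Theta_n>M],\qquad v_n^M=b_n^{\delta+1}I[b_n>M],\qquad w_n^M=|X(n)|^\delta I[|X(n)|>M].$$
The first $N$ cycles cover $(\tau_0,N]$, so the strong law yields
$$\limsup_N\frac1N\sum_{n\le N}u^M_n\le\varepsilon_M\qquad\text{a.s.} \tag{4.3}$$

### 4.3 Stationary means

Call $F:U\times\mathbb N^K\to\mathbb R$ a *test function* if it is continuous in $\eta$ and $|F(\eta,x)|\le C(1+|x|)^\delta$. Under $f^\eta$, the empty state is positive recurrent and is reached from every state. The stationary law $\pi_\eta$ is therefore unique, and
$$\bar F(\eta):=\sum_x\pi_\eta(x)F(\eta,x)=\frac1{\mathbb ET}\,\mathbb E_0^\eta\Big[\sum_{n=1}^TF(\eta,X(n))\Big]. \tag{4.4}$$
By (4.1), only finitely many state paths have $T\le M$, and their contribution is continuous in $\eta$. The remaining paths contribute at most $C\varepsilon_M$, uniformly in $\eta$. Hence $\bar F$ is continuous, and so is $J=\bar c$.

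## 5. BLOCK ESTIMATES

For a sequence $z$, write
$$\Sigma_j(z)=\sum_{n\in B_j}a_nz_n,\qquad\overline\Sigma(z)=\limsup_j\Sigma_j(z).$$
Since $\Sigma_j(1)\to1$, finitely many blocks may be ignored so that $a_n\le1$ and $\frac12\le\Sigma_j(1)\le2$. Set $n_j=\min B_j$.

The steps may drop abruptly. To handle this, introduce the *levels* $I_\ell=\{n:2^{-\ell-1}<a_n\le2^{-\ell}\}$, $\ell\ge0$, which are finite intervals. A deterministic set $\Gamma$ of block indices is *sparse* if the number of $j\in\Gamma$ with $B_j\cap I_\ell\ne\emptyset$ is bounded in $\ell$. Limits along $\Gamma$ are considered only when $\Gamma$ is infinite.

### 5.1 Independent summands

**Lemma 5.1.** *Let $H\ge0$ be integrable. Let $\Gamma$ be a set of block indices such that, for some integer $r\ge2$,*
$$\sum_{j\in\Gamma}q_j<\infty,\qquad q_j:=\sum_{n\in B_j}\mathbb E\big[\min(1,a_nH)^r\big]. \tag{5.1}$$

*(a) For i.i.d. copies $H_n$ of $H$, $\ \sum_{n\in B_j}a_nH_n\to\mathbb EH$ a.s. along $\Gamma$.*

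*(b) Suppose $H$ is a function of the input string of a cycle. Let $z_n$ be its value on the cycle whose first time is $n$, and $z_n=0$ if there is no such cycle. Then $\limsup_{j\in\Gamma}\Sigma_j(z)\le\mathbb EH$ a.s.*

*Condition (5.1) holds with $r=2$ whenever $\Gamma$ is sparse.*

**Proof:** Put $y_n=\min(1,a_nH_n)$. The probability that $y_n\ne a_nH_n$ for some $n\in B_j$ is at most $q_j$. Also $\sum_{B_j}\mathbb Ey_n\to\mathbb EH$. Hölder's inequality gives
$$\Big(\sum_{B_j}\mathbb Ey_n^2\Big)^{r-1}\le\Big(\sum_{B_j}\mathbb Ey_n\Big)^{r-2}q_j\le Cq_j .$$
Rosenthal's inequality [16] states that for independent centered $Y_n$ and $s\ge2$,
$$\mathbb E\Big|\sum Y_n\Big|^s\le C_s\Big\{\Big(\sum\mathbb EY_n^2\Big)^{s/2}+\sum\mathbb E|Y_n|^s\Big\}.$$
For $Y_n=y_n-\mathbb Ey_n$, $n\in B_j$, and $s=2r-2\ge r$, the right side is at most $Cq_j$. Consequently
$$\sum_{j\in\Gamma}\mathbb P\Big[\Big|\sum_{B_j}a_nH_n-\mathbb EH\Big|>\epsilon\Big]<\infty,\qquad\epsilon>0, \tag{5.2}$$
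and (a) follows.

The cycles whose first time is at least $n_j$ have i.i.d. inputs, and the $i$-th of them starts no earlier than $n_j+i-1$. As the steps are non-increasing, $\Sigma_j(z)$ is stochastically dominated by $\sum_{B_j}a_nH_n$. Thus (5.2) also gives (b).

Finally, a block contains at most $2^{\ell+2}$ points of $I_\ell$. For sparse $\Gamma$ and $r=2$, the series in (5.1) is therefore at most
$$C\,\mathbb E\sum_{\ell\ge0}2^\ell\min(1,2^{-\ell}H)^2\le4C\,\mathbb EH.\qquad\blacksquare$$

**Lemma 5.2.** *Assume* **(A4)**. *The event $[\lim_M\overline\Sigma(v^M)=0]$ has probability one if* **(B)** *holds, and probability zero otherwise. Moreover,*
$$\sum_n\mathbb E\big[\min(1,a_nb^{\delta+1})^s\big]<\infty\ \text{ for some }s\ge 2\ \Longrightarrow\ \mathbf{(B)}\ \Longrightarrow\ \sum_n\mathbb P[a_nb^{\delta+1}>1]<\infty. \tag{5.3}$$

**Proof:** By **(A4)**, Lemma 5.1(a) applies with $\Gamma=\mathbb N$ to every bounded $H$. Hence a.s., for every integer $M$,
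$$\Sigma_j(v^0)=\mathbb E\big[b^{\delta+1}I[b\le M]\big]+\Sigma_j(v^M)+o(1).$$
The event in question thus agrees a.s. with $[\Sigma_j(v^0)\to\mathbb Eb^{\delta+1}]$, and Kolmogorov's zero–one law gives the first claim.

The first implication in (5.3) is Lemma 5.1(a). For the second, $\lim_M\overline\Sigma(v^M)=0$ forces $a_nb_n^{\delta+1}\to0$, and the second Borel–Cantelli lemma applies. ■

### 5.2 Comparing batches, queues and cycles

Let $m_k$ be deterministic times, with a bounded number of them in each level. Then
$$\sum_ka_{m_k}\Theta_{m_k}^{\delta+1}<\infty\qquad\text{a.s.} \tag{5.4}$$
Indeed, by (4.2), the $k$-th term raised to the power $\delta/(\delta+1)<1$ has mean at most $a_{m_k}^{\delta/(\delta+1)}\mathbb ET^{\delta+1}$, and these means are summable.

**Proposition 5.3.** *Assume* **(A4)**. *On almost every path, $\overline\Sigma(u^0)$, $\overline\Sigma(v^0)$ and $\overline\Sigma(w^0)$ are all finite or all infinite. If one of $\overline\Sigma(u^M)$, $\overline\Sigma(v^M)$, $\overline\Sigma(w^M)$ tends to zero as $M\to\infty$, then so do the other two.*

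**Proof:** By (4.1),
$$\overline\Sigma(w^M)\le\overline\Sigma(u^M). \tag{5.5}$$
Finiteness of any of the three quantities does not depend on $M$. It therefore suffices to consider paths on which $\overline\Sigma(v^0)$ or $\overline\Sigma(w^0)$ is finite. Write $a(\mathcal C)$ for the first step size in a cycle $\mathcal C$.

**Step 1:** Call a cycle *regular* if it lies within one level. An irregular cycle starting in $I_\ell$ contains $\max I_\ell$. By (5.4), the sum of $a(\mathcal C)|\mathcal C|^{\delta+1}$ over the irregular cycles is finite. By (4.1), each of $u^0,v^0,w^0$ sums to at most $|\mathcal C|^{\delta+1}$ over $\mathcal C$. Irregular cycles therefore contribute nothing to the three quantities. On a regular cycle, the steps differ by at most a factor of two.

**Step 2:** Choose $\kappa$ from Lemma 4.1 with $s=r(\delta+1)$, where $r$ is as in **(A4)**. Let $z^M$ be the sequence of Lemma 5.1(b) for $H=T_\kappa^{\delta+1}I[T_\kappa>M]$. Condition (5.1) holds with $\Gamma=\mathbb N$, so $\overline\Sigma(z^M)\le\varepsilon_M$ for all integers $M\ge0$.

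A cycle either has $T_\kappa=T$ or contains a batch of size at least $T/\kappa$. On a regular cycle, this gives
$$\sum_{\mathcal C}a_nu_n^M\le2\kappa^{\delta+1}\sum_{\mathcal C}a_nv_n^{M/\kappa}+\sum_{\mathcal C}a_nz_n^M \tag{5.6}$$
and
$$a(\mathcal C)|\mathcal C|^{\delta+1}\le2\kappa^{\delta+1}\max_{\mathcal C}a_nb_n^{\delta+1}+\max_{\mathcal C}a_nz^0_n. \tag{5.7}$$
Next apply Lemma 4.2 with $\psi(i)=i^\delta I[i>M]$. Here $\Psi(m)\ge(m/2)^{\delta+1}$ for $m>2M$, so on a regular cycle,
$$\sum_{\mathcal C}a_nv_n^{2M}\le2^{\delta+2}\sum_{\mathcal C}a_nw_n^M. \tag{5.8}$$

**Step 3:** The numbers $a_nb_n^{\delta+1}$ are bounded over the regular cycles. This is clear if $\overline\Sigma(v^0)<\infty$. If instead $\overline\Sigma(w^0)<\infty$, there is a finite $C_2$ such that every finite interval $D$ of times satisfies
$$\sum_{i\in D}a_i|X(i)|^\delta\le C_2\Big(1+\sum_{i\in D}a_i\Big).$$
For $n$ in a regular cycle with $b_n\ge1$, take $D=\{n,\ldots,n+\lfloor b_n/2\rfloor\}$. By (2.1), $|X(i)|\ge b_n/2$ on $D$. Thus $D$ lies in the same cycle, and $\sum_Da_i\ge a_nb_n/4$. It follows that either $(b_n/2)^\delta<2C_2$ or $(b_n/2)^\delta a_nb_n\le8C_2$, which proves boundedness.

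**Step 4:** By (5.7) and Steps 1 and 3, $a(\mathcal C)|\mathcal C|^{\delta+1}$ is bounded over all cycles. Since $\delta>0$, it follows that $a(\mathcal C)|\mathcal C|\to0$. For large $j$, the cycles meeting $B_j$ therefore lie in $B_{j-1}\cup B_j\cup B_{j+1}$. Summing (5.6) and (5.8) over the regular ones gives
$$\overline\Sigma(u^M)\le6\kappa^{\delta+1}\,\overline\Sigma(v^{M/\kappa})+3\varepsilon_M,\qquad\overline\Sigma(v^{2M})\le3\cdot2^{\delta+2}\,\overline\Sigma(w^M).$$
Together with (5.5), these prove both claims. ■

### 5.3 Good sets of blocks

Call a deterministic set $\Gamma$ *good* if
$$\sum_{j\in\Gamma}a_{n_j}^s<\infty\quad\text{for some }s>0 \tag{5.9}$$
and $\lim_M\limsup_{j\in\Gamma}\Sigma_j(u^M)=0$ a.s.

**Corollary 5.4.** *Every sparse set is good. Under* **(A4)**, *the set $\mathbb N$ satisfies (5.9), and it is good if* **(B)** *also holds.*

**Proof:** A sparse set clearly satisfies (5.9). Let $z$ be the sequence of Lemma 5.1(b) for $H=T^{\delta+1}I[T>M]$. Then
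$$\Sigma_j(u^M)\le a_{n_j}\Theta_{n_j}^{\delta+1}+\Sigma_j(z).$$
By (5.4) and Lemma 5.1, the upper limit along a sparse set is at most $\varepsilon_M$.

Under **(A4)**, the bound $a_{n_j}^{r-1}\le2\sum_{B_{j-1}}a_n^r$ gives (5.9) for $\mathbb N$. The last claim follows from Lemma 5.2 and Proposition 5.3. ■

## 6. AVERAGING OVER CYCLES

### 6.1 The averaging lemma

**Lemma 6.1.** *Let $F$ be a test function, and set $e_n=F(\eta(n-1),X(n))-\bar F(\eta(n-1))$.*

*(a) $N^{-1}\sum_{n\le N}e_n\to0$ a.s.*

*(b) If $\Gamma$ satisfies (5.9), then a.s., for every integer $M\ge1$,*
$$\limsup_{j\in\Gamma}\max_{m\in B_j}\Big|\sum_{n=n_j}^ma_ne_n\Big|\le C\varepsilon_M+\limsup_{j\in\Gamma}\sum_{n\in B_j}a_n|e_n|I[\Theta_n>M],$$
*where $C$ does not depend on $M$.*

**Proof:** Fix $M$, and let $\mathcal F_n=\sigma\{X(0),\ldots,X(n)\}$. If $X(n)=0$ and the cycle beginning at $n+1$ has length at most $M$, let $G_n$ be the sum of the $e_i$ over that cycle. Otherwise let $G_n=0$. The variable $G_n$ is $\mathcal F_{n+M}$-measurable and bounded by a deterministic constant $C_M$.

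Such a cycle follows one of finitely many state paths. Along each path, the iterates are determined by $n$ and $\eta(n)$, and stay within $C_Ma_{n+1}$ of $\eta(n)$. The finitely many transition probabilities and values of $F-\bar F$ involved are uniformly continuous in $\eta$. Hence, on $[X(n)=0]$,
$$\mathbb E[G_n\mid\mathcal F_n]=\mathbb E_0^\eta\Big[I[T\le M]\sum_{i=1}^T\big(F(\eta,X(i))-\bar F(\eta)\big)\Big]\Big|_{\eta=\eta(n)}+o(1),$$
where the error tends to zero uniformly as $n\to\infty$. Without the indicator, the expectation on the right vanishes by (4.4). Therefore $|\mathbb E[G_n\mid\mathcal F_n]|\le C\varepsilon_M+o(1)$.

Set $D_n=G_n-\mathbb E[G_n\mid\mathcal F_n]$. Over an interval after $\tau_0$, the sums of $G_n$ and of $e_nI[\Theta_n\le M]$ differ only through at most two cycles of length at most $M$. Thus, for $\tau_0<m\le m'$,
$$\Big|\sum_{n=m}^{m'}(e_n-D_n)\Big|\le C_M+\sum_{n=m}^{m'}\big(C\varepsilon_M+o(1)+|e_n|I[\Theta_n>M]\big). \tag{6.1}$$

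Along each residue class modulo $M$, the $D_n$ are bounded martingale differences, so their averages tend to zero a.s. Also $|e_n|I[\Theta_n>M]\le Cu_n^M$. Part (a) follows from (6.1) and (4.3) on letting $M\to\infty$.

Since the steps are non-increasing, summation by parts shows that (6.1) remains true with weights $a_n$ in both sums and $C_Ma_m$ in place of $C_M$. Now $\sum_{B_j}a_n^2\le2a_{n_j}$. The maximal Azuma–Hoeffding inequality, applied to each residue class, gives
$$\mathbb P\Big[\max_{m\in B_j}\Big|\sum_{n=n_j}^ma_nD_n\Big|>\epsilon\Big]\le2M\exp\Big(-\frac{\epsilon^2}{C_Ma_{n_j}}\Big).$$
By (5.9) this is summable over $\Gamma$, and (b) follows. ■

Call a random sequence $e$ *negligible* if its averages tend to zero a.s. and, along every good set, $\max_{m\in B_j}|\sum_{n=n_j}^ma_ne_n|\to0$ a.s. The sequences of Lemma 6.1 are negligible.

### 6.2 The ODE method

A *Lyapunov function* is a function $\Phi\in C^1(\mathbb R^p)$ with bounded, uniformly continuous gradient, such that $\Phi\circ\Pi\le\Phi$ and
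$$Q(\eta):=\langle\nabla\Phi(\eta),J(\eta)-V\rangle\ge0,\qquad\eta\in U.$$
Put $\Delta_n=\|V-c(X(n))\|$, and interpolate the iterates by $\hat\eta(t)=\eta(n)$ for $t_n\le t<t_{n+1}$.

**Lemma 6.2.** *Let $\Phi$ be a Lyapunov function.*

*(a) Almost surely, $\sum_{n\le N}Q(\eta(n))\le C/a_N+o(N)$.*

*(b) Let $\Gamma$ be sparse, or let $\Gamma=\mathbb N$ and assume* **(A4)** *and* **(B)**. *Almost surely, every sequence $m_k\to\infty$ in $\bigcup_{j\in\Gamma}B_j$ has a subsequence along which $\hat\eta(t_{m_k}+\cdot)$ converges locally uniformly to a continuous path $y:\mathbb R\to U$ satisfying*
$$\Phi(y(t))-\Phi(y(s))\le-\int_s^tQ(y(\sigma))\,d\sigma,\qquad s\le t. \tag{6.2}$$
*In the case $\Gamma=\mathbb N$, also $\eta(n)-\eta(n-1)\to0$ a.s.*

**Proof:** Let $\omega$ be the modulus of continuity of $\nabla\Phi$, which is bounded. By (2.2),
$$\Phi(\eta(n))-\Phi(\eta(n-1))\le a_n\big(-Q(\eta(n-1))+\tilde e_n\big), \tag{6.3}$$
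where
$$\tilde e_n=\big\langle\nabla\Phi(\eta(n-1)),J(\eta(n-1))-c(X(n))\big\rangle+\Delta_n\,\omega(a_n\Delta_n).$$
The first term is negligible by Lemma 6.1. For each $M$, the second lies between $0$ and $Cu_n^M+o(1)$, with $C$ independent of $M$. By (4.3) and the definition of a good set, it too is negligible.

For any real sequence $x_n$ taking values in an interval of length $C$, summation by parts gives
$$\Big|\sum_{n=1}^N\frac{x_n-x_{n-1}}{a_n}\Big|\le\frac C{a_N}. \tag{6.4}$$
Dividing (6.3) by $a_n$ and summing proves (a).

For (b), note that the blocks meeting a given level have consecutive indices. If $\Gamma$ is sparse, the set of indices within distance $R$ of $\Gamma$ is therefore sparse for each integer $R$. In both cases of (b), this enlarged set is good by Corollary 5.4. Lemma 6.1 with $F=\|V-c\|$ then gives
$$\|\eta(m')-\eta(m)\|\le\sum_{n=m+1}^{m'}a_n\Delta_n\le C(t_{m'}-t_m)+o(1),$$
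uniformly over $m\le m'$ with $t_m$ and $t_{m'}$ within a fixed distance of $t_{m_k}$. This proves the claim on increments, and the Arzelà–Ascoli argument provides the subsequence. Summing (6.3) and passing to the limit gives (6.2). ■

## 7. CONVERGENCE OF THE ITERATES

### 7.1 A proof of Theorem 3.1(a)

Take $\Phi(y)=\int_0^y(J(\Pi s)-V)\,ds$. By **(A3)**, $\Phi$ decreases on $(-\infty,0]$ and increases on $[1,\infty)$. It is thus a Lyapunov function, with $Q=(J-V)^2$. Since $\Phi'=0$ on $Z$, the set $\Phi(Z)$ has Lebesgue measure zero. Fix a path on which Lemma 6.2(b) holds with $\Gamma=\mathbb N$.

Suppose $\Phi(\eta(n))$ does not converge. Choose $h<h'$ strictly between its lower and upper limits, with $h\notin\Phi(Z)$. There are times $m_k<m_k'$, with $m_k\to\infty$, such that
$$\Phi(\eta(m_k))\le h<\Phi(\eta(n))\quad(m_k<n\le m_k'),\qquad\Phi(\eta(m_k'))\ge h'.$$
Pass to a subsequence with a limit path $y$ and with $t_{m_k'}-t_{m_k}\to t^*\in[0,\infty]$. The increments of $\eta(n)$ vanish, so $\Phi(y(0))=h$. Hence $Q(y(0))>0$, and (6.2) gives $\Phi(y(t))<h$ for all $t>0$. But $t^*=0$ implies $\Phi(y(0))\ge h'$, while $t^*>0$ implies $\Phi(y(t))\ge h$ on $(0,t^*)$. Both are contradictions.

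Thus $\Phi(\eta(n))$ converges, and $\Phi$ is constant on every limit path. By (6.2), $Q(y(0))=0$, so every limit point of $\eta(n)$ lies in $Z$. As the increments vanish, the limit points form an interval. This interval is a single point if $Z$ contains no interval of positive length. ■

### 7.2 A proof of Theorem 3.1(b)

Assume (3.1), and suppose that $\eta(n)$ has a limit $\eta_\infty$ on an event of positive probability. The argument takes place on this event, less a null set, and shows that **(B)** holds.

**Step 1:** By Lemma 6.1(a), the averages of $V-c(X(n))$ tend to $\theta:=V-J(\eta_\infty)$. Suppose $\theta>0$. Then $\eta_\infty<1$ by **(A3)**, so for large $n$,
$$\eta(n)\ge\eta(n-1)+a_n\big(V-c(X(n))\big).$$
The partial sums of $V-c(X(n))$ are at least $\theta N/2-C$. Summation by parts gives
$$\sum_{n\le N}a_n\big(V-c(X(n))\big)\ge\theta t_N/2-Ca_1\to\infty,$$
which contradicts $\eta(n)\le1$. The case $\theta<0$ is symmetric.

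Hence $\eta_\infty\in Z\subset(0,1)$, and the projection is eventually inactive. Summing (2.2) over a block yields
$$\lim_j\sum_{n\in B_j}a_nc(X(n))=V=J(\eta_\infty). \tag{7.1}$$

**Step 2:** By (3.1) and (7.1), $\overline\Sigma(w^0)<\infty$. Proposition 5.3 gives $\overline\Sigma(u^0)<\infty$, whence
$$\limsup_j\sum_{n\in B_j}a_nI[\Theta_n>M]\le M^{-\delta}\,\overline\Sigma(u^0)\longrightarrow0\qquad(M\to\infty).$$
For a *bounded* test function and $\Gamma=\mathbb N$, the right side in Lemma 6.1(b) therefore vanishes as $M\to\infty$. Apply this to the countably many functions $F_R(x)=(c(x)+L)I[|x|\le R]$, $R\in\mathbb N$. Since $\bar F_R$ is continuous,
$$\lim_j\sum_{n\in B_j}a_nF_R(X(n))=\bar F_R(\eta_\infty). \tag{7.2}$$

**Step 3:** Add $L$ to the cost in (7.1) and subtract (7.2). By (3.1),
$$c_0\,\overline\Sigma(w^R)\le\sum_{|x|>R}\pi_{\eta_\infty}(x)\big(c(x)+L\big)\longrightarrow0\qquad(R\to\infty).$$
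By Proposition 5.3, $\lim_M\overline\Sigma(v^M)=0$ with positive probability. Lemma 5.2 now gives **(B)**. ■

### 7.3 A proof of Corollary 3.2

Put $\xi=b^{\delta+1}$. By Theorem 3.1, it suffices to decide **(B)** by means of (5.3).

(a) For an integer $s>1/\beta$,
$$\sum_n\min(1,an^{-\beta}\xi)^s\le C(1+\xi^{1/\beta}),$$
so $\mathbb E\xi^{1/\beta}<\infty$ implies **(B)**. Conversely, **(B)** implies $\sum_n\mathbb P[a\xi>n^\beta]<\infty$, which is equivalent to $\mathbb E\xi^{1/\beta}<\infty$.

(b) If $\mathbb P[\xi>x]\le Cx^{-2}$, then
$$\mathbb E\big[\min(1,a_n\xi)^3\big]=\int_0^13x^2\,\mathbb P[a_n\xi>x]\,dx\le3Ca_n^2 .$$
Hence **(B)** holds for square-summable steps.

Otherwise, choose $x_k\ge2^k$ with $x_k^2\,\mathbb P[\xi>x_k]\ge2^k$. Set
$$N_k=\lceil2^{-k}x_k^2\rceil,\qquad a_n=\max\Big(\frac1n,\ \sup_{k:\,N_k\ge n}\frac1{x_k}\Big).$$
These steps satisfy **(A2)**, and $\sum a_n^2\le\sum n^{-2}+\sum N_kx_k^{-2}<\infty$. The numbers $\mathbb P[a_n\xi>1]$ are non-increasing, and $n\,\mathbb P[a_n\xi>1]\ge1$ at $n=N_k\to\infty$. Their sum is therefore infinite, so **(B)** fails. ■

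## 8. CONVERGENCE OF THE COSTS AND AN APPLICATION

### 8.1 A proof of Theorem 3.3

**Case (i).** By **(A3)** and compactness, there is $\epsilon\in(0,\frac12)$ such that $J_i(\eta)<V_i$ when $\eta_i\le\epsilon$, and $J_i(\eta)>V_i$ when $\eta_i\ge1-\epsilon$. Take $\Phi(y)=\sum_i\phi(y_i)$, where
$$\phi'(s)=\min\{\epsilon,(s-1+\epsilon)^+\}-\min\{\epsilon,(\epsilon-s)^+\}.$$
This is a Lyapunov function. The associated $Q$ is bounded away from zero on the compact set $U_0$ of points of $U$ within $\epsilon/2$ of the boundary. Since $1/a_N=o(N)$, Lemma 6.2(a) shows that the visits of $\eta(n)$ to $U_0$ have density zero a.s.

Write (2.2) as
$$V-c(X(n))=\frac{\eta(n)-\eta(n-1)}{a_n}+\zeta_n. \tag{8.1}$$
Here $a_n\|\zeta_n\|$ is the distance from the unprojected point to $U$, so $\|\zeta_n\|\le\Delta_n$. For fixed $M$ and large $n$, the projection is inactive unless $\eta(n-1)\in U_0$ or $\Theta_n>M$. Hence
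$$\|\zeta_n\|\le CM^\delta I[\eta(n-1)\in U_0]+Cu_n^M .$$
By (4.3), letting $M\to\infty$ shows that the averages of $\zeta_n$ tend to zero. By (6.4), applied to each coordinate, so do the averages of the first term on the right of (8.1). This proves (3.2).

**Case (ii).** Take $\Phi(y)=(1+\|y-\eta^*\|^2)^{1/2}$. This is a Lyapunov function, and $Q$ vanishes only at $\eta^*$.

A path satisfying (6.2) has $\int_{\mathbb R}Q(y)<\infty$. It therefore approaches $\eta^*$ along some sequence of times tending to $-\infty$, and along some sequence tending to $+\infty$. Using these times in (6.2) gives $\int_{\mathbb R}Q(y)=0$, so $y\equiv\eta^*$. By Lemma 6.2(b), for every sparse $\Gamma$,
$$\eta(n)\to\eta^*\quad\text{a.s. as }n\to\infty\text{ within }\bigcup_{j\in\Gamma}B_j. \tag{8.2}$$
The same holds for $\Gamma=\mathbb N$ under **(A4)** and **(B)**. Every deterministic sequence of times tending to infinity has a subsequence whose blocks form a sparse set. Thus (8.2) implies convergence in probability.

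To obtain a.s. convergence of the averages, fix an integer $\Lambda\ge1$ and call $n$ *slow* if $na_n\le\Lambda$. The blocks containing a slow time form a sparse set. Indeed, at most two blocks meet $I_\ell$ without lying in it. A slow $n\in I_\ell$ satisfies $n\le\Lambda2^{\ell+1}$, hence $t_n-t_{\min I_\ell}\le2\Lambda$. So at most $2\Lambda+4$ of these blocks meet $I_\ell$.

By (8.2), the slow times up to $N$ contribute $o(N)$ to $\sum_{n\le N}Q(\eta(n))$. Let $N'$ be the last time up to $N$ that is not slow, if there is one. Then $1/a_{N'}<N/\Lambda$, and all times in $(N',N]$ are slow. Lemma 6.2(a), applied up to $N'$, gives
$$\limsup_N\frac1N\sum_{n\le N}Q(\eta(n))\le\frac C\Lambda\qquad\text{a.s.}$$
Let $\Lambda\to\infty$. The times spent outside any neighborhood of $\eta^*$ then have density zero, so the averages of $\bar d(\eta(n))$ tend to $\bar d(\eta^*)$. Lemma 6.1(a) gives (3.3), and taking $d=c_i$ gives (3.2).

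**Case (iii).** Theorem 3.1(a) gives $J(\eta(n))\to V$ a.s., and Lemma 6.1(a) gives (3.2).

**Convergence in $L^1$.** Let $W^0$ be the workload driven by the same $S_n$ from the empty state. By induction, $|X(n)|\le W(n)\le W(0)+W^0(n)$. The variable $W^0(n)$ is at most the length of its own current cycle. By (4.2) and Lemma 4.1, the variables $W^0(n)^\delta$ are thus uniformly integrable.

By Jensen's or Minkowski's inequality, $\mathbb EW(0)^\delta\le C\,\mathbb E|X(0)|^\delta$. When this is finite, the variables $|X(n)|^\delta$ are uniformly integrable. So are the averages in (3.2) and (3.3), which therefore converge in $L^1$. ■

### 8.2 An application to constrained optimization

Let $c$ and $d$ be scalar linear costs, and let $J_c(\pi)$ and $J_d(\pi)$ be their expected long-run averages under a policy $\pi$. Consider the problem of minimizing $J_d(\pi)$ subject to $J_c(\pi)\le V$.

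**Corollary 8.1.** *Let $p=1$, $\rho<1$, $\mathbb Eb^2<\infty$ and $\mathbb E|X(0)|<\infty$, and assume* **(A3)**. *Suppose that $J(\eta)=V$ has a unique root $\eta^*$ and that $f^{\eta^*}$ solves the constrained problem. Then $\alpha$ solves it for every step sequence satisfying* **(A2)**, *and the sample averages of both costs converge a.s. to their values under $f^{\eta^*}$.*

**Proof:** Theorem 3.3(ii) with $\delta=1$ gives the a.s. convergence, together with $J_c(\alpha)=V$ and $J_d(\alpha)=J_d(f^{\eta^*})$. ■

For the problem of Nain and Ross [13], Theorem 8.1 of [10] passes from the optimality of $f^{\eta^*}$ to that of $\alpha$ using fifth moments and square-summable steps. Corollary 8.1 makes this passage with second moments and any steps satisfying **(A2)**. In that problem $c+d$ has exact order one, so without second moments no non-idling policy keeps both costs finite.
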